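# Small-time controllability of affine connection control systems at nonzero velocity: a holonomy criterion on compact Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controllability of affine connection control systems has mostly been studied at rest. We study it at nonzero velocity, for analytic systems on a compact Riemannian manifold $Q$ with unbounded controls. The symmetric closure $\mathcal D$ of the inputs is invariant, so the most one can ask of the remaining states is small-time controllability on each connected component of $TQ\setminus\mathcal D$. Assume that the system is configuration accessible at rest from every point and that $\mathcal D\ne TQ$. We prove that this property holds if and only if the system is accessible from every state outside $\mathcal D$ and a holonomy group defined by the symmetric product is unbounded. Nothing is assumed about bad symmetric products. For a family of single-input systems on the torus, which are not configuration accessible at rest, we obtain a second necessary and sufficient condition. It is sensitive to the arithmetic of a rotation number.

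## I. Introduction

An **affine connection control system** $\Sigma=(Q,\nabla,\mathscr Y,U)$ consists of a configuration manifold $Q$, an affine connection $\nabla$, input vector fields $\mathscr Y=\{Y_1,\dots,Y_r\}$ and a control set $U\subset\mathbb R^r$ [7]. Given also a vector field $F$ on $Q$, such as gravity, we write $\Sigma_F$ for the system

$$\nabla_{\gamma'}\gamma'=F(\gamma)+u^iY_i(\gamma).\tag{1.1}$$

Thus $\Sigma=\Sigma_0$. On $TQ$, equation (1.1) is given by the vector fields $Z+F^V+u^iY_i^V$, where $Z$ is the geodesic spray and the superscript $V$ denotes the vertical lift.

Lewis and Murray [14] described accessibility at zero velocity in terms of the symmetric closure $\mathcal D=\mathrm{Sym}^{(\infty)}(\mathscr Y)$. They also gave a sufficient condition for small-time local controllability (STLC) there. Barbero-Liñán [3] extended the description of accessibility to velocities in $\mathcal D$, assuming that $\nabla$ restricts to $\mathcal D$. She raised the problem of characterizing STLC at nonzero velocity, and expected holonomy to play a role.

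Two observations determine the form that this problem should take. First, if $U$ is bounded and $v\neq0$, a function on $Q$ that increases along $v$ keeps increasing for a short time, whatever the control. So STLC from $v$ requires unbounded controls, and we take $U=\mathbb R^r$. Second, no trajectory of $\Sigma$ enters or leaves $\mathcal D$. The strongest possible property of the other states is therefore that any two of them, in the same component of $TQ\setminus\mathcal D$, can be joined in arbitrarily short time.

Our main result, Theorem 4.5, characterizes this property for the Levi-Civita connection of a compact manifold, when $\Sigma$ is configuration accessible at rest and $\mathcal D\neq TQ$. The symmetric product defines a parallel transport on $TQ/\mathcal D$ along curves tangent to $\mathcal D$. Let $H$ be its holonomy group. Then:

> $\Sigma$ is small-time controllable on every component of $TQ\setminus\mathcal D$ if and only if it is accessible from every state outside $\mathcal D$ and $H$ is unbounded.

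In that case $\Sigma$ is STLC from every velocity outside $\mathcal D$. This can happen even when a motion started from rest can never be stopped (Section V-A). When $H$ is bounded, there is a speed limit that no control can overcome. Theorem 4.8 shows that the hypothesis of configuration accessibility cannot be dropped.

We use two classical ideas. One is that a recurrent drift turns accessibility into controllability, with no bound on the time [6], [15]. The other is Coron's time rescaling for quadratic systems [9]. When $\mathcal D=TQ$, they already give small-time controllability, because after rescaling every state is near a state of rest in its own orbit. This argument is not available outside a proper $\mathcal D$. Our main new step is Proposition 3.3(b), which turns a failure of controllability inside $\mathcal D$ into an exponential amplification transverse to $\mathcal D$.

The recent small-time theory of control-affine systems [1], [4] gives sufficient conditions. The criterion of [4] assumes that the flows of certain quadratic brackets can be approximated in both directions in small time. Obstructions to small-time controllability of Hamiltonian systems appear in [5]. Holonomy along a distribution is studied in [8], where a condition of the same kind as ours decides whether a foliation can be made totally geodesic.

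Section II collects known facts. Section III introduces the holonomy group and relates it to the trajectories in $\mathcal D$. Section IV proves the two characterizations, and Section V applies the first to rigid bodies.

Throughout, $Q$ is a compact connected analytic manifold of dimension $n$, with tangent bundle $\tau\colon TQ\to Q$. The connection $\nabla$ is the Levi-Civita connection of an analytic metric with norm $|\cdot|$. The fields $Y_i$ and $F$ are analytic. Controls are piecewise constant, with values in $\mathbb R^r$. The geodesic flow is $\varphi_t$.

## II. Notation and previous concepts

### A. Controllability and orbits

Let $\mathcal R(x,\le T)$ be the set of states reachable from $x\in TQ$ in time at most $T$, and let $\mathcal R(x)$ be the union of these sets.

**Definition 2.1.** A system is

1. **accessible from $x$** if $\mathcal R(x,\le T)$ has interior points for every $T>0$;
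2. **STLC from $x$** if $x$ is interior to $\mathcal R(x,\le T)$ for every $T>0$;
3. **controllable on** $S\subset TQ$ if $S\subset\mathcal R(x)$ for all $x\in S$;
4. **small-time controllable on** $S$ if $S\subset\mathcal R(x,\le T)$ for all $x\in S$ and $T>0$.

If $S$ is open, the last property implies STLC from each point of $S$.

The **orbit** of $x$ consists of the states obtained from $x$ by following the vector fields of the system forward and backward in time. By analyticity, orbits are the maximal integral manifolds of the Lie algebra generated by these fields. Accessibility from $x$ means that the orbit of $x$ is open [2, Ch. 5], [16].

A trajectory in an orbit $\mathcal O$ is **normal** if its end point, as a function of the durations of the constant pieces of the control, has rank $\dim\mathcal O$. A concatenation that contains a normal piece is normal. We use Krener's theorem in the following form.

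**Theorem 2.2** ([12], [2, Ch. 8]). *Let $b$ lie in an orbit $\mathcal O$, and let $\varepsilon>0$. Every neighborhood of $b$ in $\mathcal O$ contains a nonempty open subset of $\mathcal O$ whose points are reached from $b$ by normal trajectories of duration less than $\varepsilon$, with one fixed sequence of control values. It also contains a nonempty open subset whose points are steered to $b$ in the same way.*

In particular, if a system is controllable on an orbit, any two points of that orbit are joined by a normal trajectory.

### B. Scaling, reversal and recurrence

Replacing $\gamma(t)$ by $\gamma(\lambda t)$ with $\lambda>0$, or by $\gamma(T-t)$, gives two rules.

- **Scaling.** If $\Sigma_{\lambda^{-2}F}$ steers $x$ to $y$ in time $T$, then $\Sigma_F$ steers $\lambda x$ to $\lambda y$ in time $T/\lambda$, along the same path in $Q$.
- **Reversal.** If $\Sigma_F$ steers $x$ to $y$ in time $T$, then it steers $-y$ to $-x$ in time $T$.

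A set is **forward invariant** if no trajectory leaves it. The closure of such a set is forward invariant. We need the following version of Bonnard's argument [6].

**Proposition 2.3.** *Let $\mathcal C$ be a nonempty, relatively closed, forward invariant subset of an orbit $\mathcal O$ of $\Sigma$. Suppose that every nonempty open subset $V$ of $\mathcal O$ contained in $\mathcal C$ satisfies $\varphi_t(V)\cap V\ne\emptyset$ for arbitrarily large $t$. Then $\mathcal C=\mathcal O$, and $\Sigma$ is controllable on $\mathcal O$. In particular, $\Sigma$ is controllable on every open orbit.*

*Proof.* By Theorem 2.2, the interior of $\mathcal C$ is dense in $\mathcal C$. Fix $s>0$. Each open $V\subset\mathcal C$ contains a point $\varphi_t(a)$ with $a\in V$ and $t\ge s$, and $\varphi_{-s}$ sends this point into $\mathcal C$. Hence $\varphi_{-s}(\mathcal C)\subset\mathcal C$.

The flows of $\pm Y_i^V$ are limits of trajectories, so they also preserve $\mathcal C$. Therefore $\mathcal C=\mathcal O$. The same reasoning now applies to the closure in $\mathcal O$ of any $\mathcal R(a)$. So $\mathcal R(a)$ is dense, and it meets the open set of points steered to any given $b$.

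For an open orbit, the hypothesis holds with $\mathcal C=\mathcal O$ by Poincaré recurrence, since $\varphi_t$ preserves the Liouville measure and the compact sets $\{|v|\le c\}$. ∎

### C. The symmetric closure

The **symmetric product** is $\langle X:Y\rangle=\nabla_XY+\nabla_YX$. The distribution $\mathcal D$ is spanned by the iterated symmetric products of the inputs, including the inputs themselves. For each such product $X$, the field $X^V$ belongs to $\mathrm{Lie}^{(\infty)}(Z,\mathscr Y^V)$. Moreover, by [14],

$$\mathrm{Lie}^{(\infty)}(Z,\mathscr Y^V)_{0_q}\simeq\mathrm{Lie}^{(\infty)}(\mathcal D)_q\oplus\mathcal D_q.\tag{2.1}$$

We call $\Sigma$ **configuration accessible at rest** if $\mathrm{Lie}^{(\infty)}(\mathcal D)_q=T_qQ$ for every $q$. By [14], this is equivalent to configuration accessibility from every $0_q$.

If $\mathcal D$ has constant rank, its sections are closed under the symmetric product, so it is geodesically invariant [13]. It is then a union of orbits of $\Sigma$.

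**Proposition 2.4.** *If $\Sigma$ is configuration accessible at rest, then $\mathcal D$ has constant rank and is a single orbit.*

*Proof.* The field $[X^V,Z]$ is tangent to the zero section and restricts to $X$ there. By Chow's theorem, the zero section lies in one orbit. By (2.1), this orbit has dimension $n+\dim\mathcal D_q$ for every $q$, so the rank is constant. The flows of the fields $X^V$ show that the orbit contains $\mathcal D$. Since $\mathcal D$ is invariant, the two coincide. ∎

## III. The transverse connection and its holonomy

From now on, $\mathcal D$ has constant rank and corank $m$, with $0<m<n$. We identify $TQ/\mathcal D$ with $E=\mathcal D^\perp$ and write $\pi\colon TQ\to E$ for the orthogonal projection. For a vector field $V$ and a section $W$ of $E$, set

$$\widetilde\nabla_VW=\pi\big(\nabla_VW+\nabla_W(V-\pi V)\big).$$

This expression is tensorial in $V$, because $\pi$ annihilates $\mathcal D$. It defines a linear connection on $E$, the **transverse connection**. For a section $X$ of $\mathcal D$, it reduces to

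$$\widetilde\nabla_XW=\pi\langle X:W\rangle .$$

In general it does not preserve the norm. The word **transport** will always refer to $\widetilde\nabla$.

**Proposition 3.1.** *Along a trajectory of $\Sigma_F$, the transverse velocity $w=\pi\gamma'$ satisfies*

$$\widetilde\nabla_{\gamma'}w=\pi F.\tag{3.1}$$

*In particular, $w$ is parallel along every trajectory of $\Sigma$.*

*Proof.* Write a vector field as $V=X+W$, with $X$ in $\mathcal D$ and $W$ in $E$. Since $\pi\nabla_XX=0$,

$$\pi\nabla_VV=\pi\langle X:W\rangle+\pi\nabla_WW=\widetilde\nabla_VW .$$

Hence $\widetilde\nabla_{\gamma'}(\pi\gamma')=\pi\nabla_{\gamma'}\gamma'$ holds for every 2-jet of a curve with $\gamma'\neq0$. By continuity it holds for all 2-jets. Now use (1.1). ∎

For $a\in\mathcal D$, let $J_t(a)$ be the absolute value of the determinant, in orthonormal frames, of the transport along the geodesic with initial velocity $a$ during $[0,t]$. Let $\sigma$ be the measure on $\mathcal D$ given by the Riemannian volume of $Q$ and Lebesgue measure on the fibers.

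The Liouville measure is the product of $\sigma$ and Lebesgue measure on the fibers of $E$. By Proposition 3.1, the derivative of $\varphi_t$ acts on the normal bundle of $\mathcal D$ by transport. Liouville's theorem therefore gives

$$\sigma(\varphi_t(V))=\int_VJ_t^{-1}\,d\sigma\qquad\text{for measurable }V\subset\mathcal D.\tag{3.2}$$

The **holonomy group** $H_q\subset GL(E_q)$ consists of the transports along piecewise smooth loops at $q$ that are tangent to $\mathcal D$. If $\Sigma$ is configuration accessible at rest, these groups are conjugate by Chow's theorem. We then write $H$ for any of them. A group of matrices is bounded exactly when it preserves an inner product.

**Proposition 3.2.** *Let $\Sigma$ be configuration accessible at rest. Then $H$ is bounded if and only if $E$ has a smooth fiber metric $k$ with $\widetilde\nabla_Xk=0$ for all $X\in\mathcal D$. In that case, for each $F$ there is a constant $C$ such that every trajectory of $\Sigma_F$ satisfies*

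$$\big|\arctan\|w(T)\|_k-\arctan\|w(0)\|_k\big|\le CT.\tag{3.3}$$

*Proof.* Such a metric is preserved by $H$. Conversely, transport an $H_q$-invariant inner product along curves tangent to $\mathcal D$. The result does not depend on the curve. It is smooth, because Chow's theorem provides connecting curves that locally depend smoothly on their end point.

Since $\gamma'-w\in\mathcal D$, equation (3.1) gives

$$\tfrac{d}{dt}k(w,w)=(\widetilde\nabla_wk)(w,w)+2k(\pi F,w).$$

By compactness, $\big|\frac d{dt}\|w\|_k\big|\le C(1+\|w\|_k^2)$ almost everywhere. This is (3.3). ∎

The group $H$ is defined using all curves tangent to $\mathcal D$, and the inputs may be unable to produce most of them. The next result shows that actual trajectories are enough for our purpose. In it, normality refers to the orbit $\mathcal D$.

**Proposition 3.3.** *Let $\Sigma$ be configuration accessible at rest, and let $q\in Q$.*

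*(a) If $\Sigma$ is controllable on $\mathcal D$ and $H$ is unbounded, then the transports along normal trajectories from $0_q$ to $0_q$ form an unbounded set.*

*(b) If $\Sigma$ is not controllable on $\mathcal D$, then there are a unit vector $b\in\mathcal D$, a number $\mu>1$, a normal trajectory from $0_q$ to $b$, and a normal trajectory from $b$ to $\mu b$ whose transport $P$ satisfies*

$$|\det P|>\mu^m.\tag{3.4}$$

*Proof.* (a) Let $\Gamma$ be the set of transports along all trajectories from $0_q$ to $0_q$. By reversal, it is a group. It suffices to prove that $\Gamma$ is unbounded, since we may then append one fixed normal loop to each trajectory.

Suppose that $\Gamma$ preserves an inner product on $E_q$. For $v\in\mathcal D$, transport this inner product along a trajectory from $0_q$ to $v$, and call the result $k_v$. It does not depend on the trajectory, because $v$ can be steered back to $0_q$. It is smooth in $v$, by the implicit function theorem applied to a normal trajectory.

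Scaling gives $k_{\lambda v}=k_v$ for all $\lambda>0$. Letting $\lambda\to0$, we see that $k_v$ depends only on $\tau(v)$. So $k$ is a fiber metric on $E$, and it is parallel along every geodesic tangent to $\mathcal D$. By Proposition 3.2, $H$ is bounded, contrary to the hypothesis.

(b) Call a subset of $\mathcal D$ a cone if it is stable under multiplication by positive numbers. By scaling, the closure of $\mathcal R(0_q)$ is a closed forward invariant cone. By Theorem 2.2, it contains unit vectors. Among its closed forward invariant subcones that contain a unit vector, choose a minimal one, $\mathcal C$. It exists by Zorn's lemma, since the unit sphere bundle of $\mathcal D$ is compact. Minimality implies that

$$\mathcal C=\overline{\mathbb R_{>0}\cdot\mathcal R(a)}\qquad\text{for every nonzero }a\in\mathcal C.\tag{3.5}$$

Interiors below are taken in $\mathcal D$.

*Step 1: choice of $b$.* Since $\Sigma$ is not controllable on $\mathcal D$, Proposition 2.3 provides $s>0$ and a nonempty bounded open set $V\subset\mathcal C$ with $\varphi_t(V)\cap V=\emptyset$ for all $t\ge s$. The sets $\varphi_{js}(V)$, $j\geq0$, are disjoint and lie in a compact subset of $\mathcal D$. By (3.2),

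$$\int_V\sum_{j\ge0}J_{js}^{-1}\,d\sigma<\infty .$$

Thus $J_{js}\to\infty$ almost everywhere on $V$. After normalizing, we obtain a unit vector $b\in\operatorname{int}\mathcal C$ with $\sup_{t\ge0}J_t(b)=\infty$.

*Step 2: returning to the ray of $b$ at bounded cost.* By Theorem 2.2, there is a nonempty open set $V'\subset\mathcal C$ whose points are steered to $b$ by normal trajectories of bounded length in $Q$. The set $\mathcal R(0_q)$ meets $V'$. This gives the normal trajectory from $0_q$ to $b$.

By (3.5), each unit vector $a\in\mathcal C$ is steered into $\nu V'$ for some $\nu>0$. The same control works for all states of $\mathcal D$ near $a$. From $\nu V'$ we reach $\nu b$ by scaling. Finitely many such neighborhoods cover the unit vectors of $\mathcal C$. Hence there is $L\geq 1$ such that every unit vector of $\mathcal C$ is steered to some $\nu b$, with $1/L\le\nu\le L$, by a normal trajectory whose transport has determinant at least $1/L$ in absolute value.

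*Step 3: the loop.* Some input is nonzero at $\tau(b)$, since otherwise all symmetric products would vanish there. A strong impulse therefore steers $b$ to a vector of $\mathcal C$ of norm greater than $L^2$. By Step 2 and scaling, we continue to $\mu_0b$ with $\mu_0>L$. Fix this trajectory from $b$ to $\mu_0b$, and call its transport $P'$.

Now follow the geodesic to $\mu_0\varphi_t(b)$ and apply Step 2 again. We arrive at $\mu b$ with $1<\mu\le\mu_0L$. The whole trajectory is normal, and its transport $P$ satisfies

$$|\det P|\ge|\det P'|\,J_t(b)/L .$$

By Step 1, we can choose $t$ so that the right side exceeds $(\mu_0L)^m$. ∎

The transport in (3.4) belongs to $H$. This gives a controllability result for the velocities in $\mathcal D$.

**Corollary 3.4.** *If $\Sigma$ is configuration accessible at rest and $|\det h|=1$ for all $h\in H$, then $\Sigma$ is controllable on $\mathcal D$.*

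## IV. Characterization of small-time controllability

The set $TQ\setminus\mathcal D$ has two components if $E$ is an orientable line bundle, and is connected otherwise. If $\Sigma$ is accessible from every state outside $\mathcal D$, these components are open orbits.

We shall join two states in three stages: accelerate away from $\mathcal D$, maneuver at high speed, and run a second acceleration backward.

### A. Maneuvers at high speed

For a component $\mathcal O$ of $TQ\setminus\mathcal D$, and for $0<\eta<1$ and $R>0$, put

$$\mathcal O(\eta,R)=\{v\in\mathcal O:\ |v|\ge R,\ |\pi v|\ge\eta|v|\}.$$

**Definition 4.1.** The system $\Sigma_F$ **escapes** from $x\in\mathcal O$ if there is $\eta>0$ such that $\mathcal R(x,\le\varepsilon)$ meets $\mathcal O(\eta,R)$ for all $\varepsilon,R>0$.

**Proposition 4.2.** *Let $\Sigma$ be accessible from every state outside $\mathcal D$, and let $x,y$ lie in the same component $\mathcal O$. If $\Sigma_F$ escapes from $x$ and from $-y$, then it steers $x$ to $y$ in arbitrarily short time.*

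*Proof.* Choose $\eta$ that works for both $x$ and $-y$. The set $K=\{v\in\mathcal O(\eta,1):|v|\le2\}$ is compact. By Proposition 2.3, $\Sigma$ joins any two of its points by a normal trajectory.

By the implicit function theorem, such a connection persists for nearby end points and for $\Sigma_{sF}$ with $s$ small. By compactness of $K\times K$, there are $T,s_0>0$ such that, for $|s|\le s_0$, the system $\Sigma_{sF}$ joins any two points of $K$ in time at most $T$.

By scaling, $\Sigma_F$ joins any two points of $\lambda K$ in time at most $T/\lambda$ when $\lambda^{-2}\le s_0$. The sets $2^jRK$, $j\ge0$, cover $\mathcal O(\eta,R)$, and consecutive ones intersect. So, for large $R$, any two points of $\mathcal O(\eta,R)$ are joined in time at most $2T/R$.

By hypothesis, this set is reached from $x$ within time $\varepsilon$. By reversal, $y$ is reached from it within time $\varepsilon$. The total time is at most $2\varepsilon+2T/R$. ∎

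### B. Acceleration by holonomy

We first perturb a trajectory in $\mathcal D$ in such a way that only the transverse part of its end point changes.

**Proposition 4.3.** *Let $\Sigma$ be configuration accessible at rest. Consider a normal trajectory of $\Sigma$ in $\mathcal D$ from $a$ to $b$, with transport $P$ and duration less than $T$. There is a smooth map $\Phi$ from a neighborhood of $(a,0)$ in $TQ\times\mathbb R$ to $E_{\tau(b)}$ such that:*

1. *$\Sigma_{sF}$ steers $x$ to $b+\Phi(x,s)$ in time less than $T$;*
2. *$\Phi(a+\xi,s)=P\pi\xi+O(|\xi|^2+|s|)$ for $\xi\in T_{\tau(a)}Q$.*

*Proof.* Keep the control values fixed. Let $e(x,s,\mathbf t)$ be the end point of the trajectory of $\Sigma_{sF}$ from $x$ with vector of durations $\mathbf t$. By normality, the equation

$$e(x,s,\mathbf t)-\pi e(x,s,\mathbf t)=b$$

in $\mathcal D$ has a smooth solution $\mathbf t(x,s)$ near the given durations. Put $\Phi(x,s)=\pi e(x,s,\mathbf t(x,s))$. By Proposition 3.1, $\Phi(x,0)=P_x\pi x$, where the transport $P_x$ is smooth in $x$ and $P_a=P$. Since $\pi a=0$, the expansion follows. ∎

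**Proposition 4.4.** *Let $\Sigma$ be configuration accessible at rest, with $H$ unbounded. If $\Sigma_F$ is accessible from $x\notin\mathcal D$, then it escapes from $x$.*

*Proof.* Let $\mathcal O$ be the component of $x$. Reachable sets in this proof are those of $\Sigma_F$. By Theorem 2.2, for each $\varepsilon>0$ there are nonempty bounded open sets $A\subset\mathcal O\cap\mathcal R(x,\le\varepsilon/2)$ arbitrarily close to $x$.

*Case 1: $\Sigma$ is controllable on $\mathcal D$.* Choose $q\in\tau(A)$, and consider the transports of Proposition 3.3(a). The vectors of $E_q$ whose images under them stay bounded form a proper subspace. So, given $R$, there are $x'\in A\cap T_qQ$ and a normal loop at $0_q$ whose transport satisfies $|P\pi x'|>R$.

Apply Proposition 4.3 with $a=b=0_q$. By scaling, $\Sigma_F$ steers $x'$ in time less than $T/\lambda$ to

$$\lambda\,\Phi(x'/\lambda,\lambda^{-2})=P\pi x'+O(1/\lambda)\in E_q .$$

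For large $\lambda$, this vector has norm greater than $R$. It lies in $\mathcal O$, since transport preserves the orientation of $E$ when there is one. Thus any $\eta<1$ works.

*Case 2: $\Sigma$ is not controllable on $\mathcal D$.* Apply Proposition 3.3(b) with $q=\tau(x)$. Let $\Phi_0$ and $\Phi$ be the maps given by Proposition 4.3 for the trajectories from $0_q$ to $b$ and from $b$ to $\mu b$. Let $T$ exceed both durations. For small $w\in E_{\tau(b)}$, define

$$\Psi_s(w)=\mu^{-1}\Phi(b+w,s).$$

Then $\Psi_0(0)=0$ and $d\Psi_0(0)=P/\mu$. By (3.4), there are $\kappa>1$ and an open ball $B\subset E_{\tau(b)}$ of radius $\delta$ about $0$ such that, for all small $s$, the map $\Psi_s$ is injective on $B$ and satisfies $|\det d\Psi_s|\ge\kappa$ there. These choices do not depend on $\varepsilon$ or $R$.

For large $\lambda$, put $\lambda_j=\lambda\mu^j$. Given $w_0\in B$, define

$$w_{j+1}=\Psi_{\lambda_j^{-2}}(w_j)$$

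as long as $w_j\in B$. By scaling, $\Sigma_F$ steers $\lambda_j(b+w_j)$ to $\lambda_{j+1}(b+w_{j+1})$ in time less than $T/\lambda_j$. Any number of these steps therefore takes a total time less than

$$\frac{T\mu}{(\mu-1)\lambda}.\tag{4.1}$$

The set of $w_0$ whose sequence never leaves $B$ has measure zero. Indeed, its image after $j$ steps lies in $B$ and has at least $\kappa^j$ times its measure.

There is a neighborhood $N$ of $0_q$ on which $\Phi_0(\cdot,s)$ is a submersion into $B$ for all small $s$. Choose $A$ so close to $x$ that $A/\lambda\subset N$ for all large $\lambda$. Then $\Phi_0(A/\lambda,\lambda^{-2})$ is open, so it contains a point $w_0$ whose sequence leaves $B$. The corresponding point of $A$ is steered to $\lambda(b+w_0)$ in time less than $T/\lambda$. Within the time (4.1), we then reach a state $v=\lambda_j(b+w_j)$ with $|w_j|\ge\delta$. It satisfies

$$|v|\ge\lambda,\qquad|\pi v|\ge\eta|v|,\qquad\eta=\frac{\delta}{\sqrt{1+\delta^2}} .$$

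If $TQ\setminus\mathcal D$ is connected, taking $\lambda$ large finishes the proof.

Otherwise we must also ensure that $v\in\mathcal O$. Identify the fibers of $E$ with $\mathbb R$ so that $\mathcal O=\{\pi v>0\}$. All transports are then positive, so $\Psi_s'\ge\kappa$ on $B$. Also $\Psi_s(0)=O(s)$. Start directly from $x$. For large $\lambda$, we have $w_0=\Phi_0(x/\lambda,\lambda^{-2})\ge c/\lambda$, with $c>0$ independent of $\lambda$. Inductively,

$$w_{j+1}\ge\kappa w_j-C\lambda^{-2}\ge\tfrac12(\kappa+1)\,w_j .$$

The sequence therefore leaves $B$ on the positive side. ∎

**Theorem 4.5.** *Let $\Sigma$ be an analytic system defined by the Levi-Civita connection of a compact connected manifold, with $U=\mathbb R^r$. Assume that $\Sigma$ is configuration accessible at rest and that $\mathcal D\ne TQ$. The following are equivalent:*

1. *$\Sigma$ is small-time controllable on each component of $TQ\setminus\mathcal D$;*
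2. *$\Sigma$ is accessible from every state outside $\mathcal D$, and $H$ is unbounded.*

*If they hold, $\Sigma$ is STLC from every state outside $\mathcal D$. Moreover, for every analytic $F$ and each component $\mathcal O$, the system $\Sigma_F$ is then small-time controllable on the set of states of $\mathcal O$ from which it is accessible.*

*If $H$ is bounded, every $\Sigma_F$ obeys the speed limit (3.3).*

*Proof.* Statement 1 implies accessibility outside $\mathcal D$. If $H$ were bounded, (3.3) would give a positive lower bound on the time needed to pass from $v\notin\mathcal D$ to $2v$. So 1 implies 2.

Assume 2, and let $\Sigma_F$ be accessible from $x,y\in\mathcal O$. By reversal, the map $v\mapsto-v$ sends orbits to orbits, so $\Sigma_F$ is also accessible from $-y$. Propositions 4.4 and 4.2 show that $x$ is steered to $y$ in arbitrarily short time. Taking $F=0$ gives 1. The last assertion is Proposition 3.2. ∎

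### C. Symmetric closures of corank one

Suppose that $\mathcal D=\ker\alpha$ for a nowhere vanishing analytic one-form $\alpha$. The quadratic form $(\nabla_v\alpha)(v)$ vanishes on $\mathcal D$. Hence there is a unique analytic one-form $\beta$ with

$$(\nabla_v\alpha)(v)=\alpha(v)\beta(v).$$

Along the trajectories of $\Sigma$, the function $w=\alpha(\gamma')$ satisfies $\dot w=\beta(\gamma')w$. So transport along a curve tangent to $\mathcal D$ multiplies $w$ by $\exp\int\beta$.

**Proposition 4.6.** *If $d\beta\not\equiv0$, then $\Sigma$ is accessible from every state outside $\mathcal D$. If $d\beta\equiv0$, it is accessible from no state.*

*Proof.* Let $v\notin\mathcal D$. The tangent space to the orbit at $v$ contains the vertical lift of $\mathcal D$. It projects onto $T_{\tau(v)}Q$, because $[X^V,Z]$ projects to $X$ and $Z$ projects to $v$.

If the orbit is not open, it is therefore locally a hypersurface $\alpha(v)=\chi(\tau(v))$, with $\chi\neq0$. Tangency of $Z$ gives $d\chi(v)=\chi\,\beta(v)$ on an open subset of the affine hyperplane $\alpha(v)=\chi$ in each nearby fiber. This subset spans the fiber, so $\beta=d\log|\chi|$ locally. By analyticity, $d\beta\equiv0$.

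Conversely, if $\beta=d\psi$ locally, then $e^{-\psi}w$ is a local first integral. ∎

Combining this with Proposition 3.2 and Theorem 4.5 gives an explicit test.

**Corollary 4.7.** *Let $\mathcal D=\ker\alpha$, and let $\Sigma$ be configuration accessible at rest. Then $\Sigma$ is small-time controllable on $\{\alpha>0\}$ and on $\{\alpha<0\}$ if and only if $d\beta\not\equiv0$ and no smooth function $\psi$ on $Q$ satisfies $\beta|_{\mathcal D}=d\psi|_{\mathcal D}$.*

### D. Systems that are not configuration accessible at rest

Let $a(x,y)$ be an analytic function on $Q=\mathbb R^2/\mathbb Z^2$ with $a_y\not\equiv0$. Take the metric $dx^2+(dy-a\,dx)^2$ and the single input $Y=\partial_x+a\partial_y$. The equations of motion are

$$\ddot x=u+a_yw^2,\qquad\dot y=a\dot x+w,\qquad\dot w=-a_y\dot xw .\tag{4.2}$$

Here $\mathcal D=\{w=0\}$ is the line field spanned by $Y$, and $\beta=-a_y\,dx$ is not closed. By Propositions 4.6 and 2.3, the system is controllable on $\{w>0\}$ and on $\{w<0\}$.

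Let $f_x(z)$ be the solution of $dy/dx=a$ with $y(0)=z$. The return map $f=f_1$ is an analytic diffeomorphism of the circle. An **invariant density** is a positive continuous function $\rho$ on the circle with $(\rho\circ f)f'=\rho$. A periodic function is **one-sided Lipschitz** if its difference quotients are bounded above, or are bounded below.

**Theorem 4.8.** *System (4.2) is small-time controllable on $\{w>0\}$, equivalently on $\{w<0\}$, if and only if $f$ has no invariant density whose logarithm is one-sided Lipschitz.*

*Proof.* The two half-spaces are equivalent by reversal.

Suppose that such a density $\rho$ exists, and put $\psi=\log\rho$. In the coordinates $(x,z)$ defined by $y=f_x(z)$, set

$$N=w\,\partial_zf_x(z)/\rho(z).$$

By invariance of $\rho$, this is $w$ times a positive continuous function on the torus. On the strip $|x|<1$, equations (4.2) give

$$\dot z=\frac{w}{\partial_zf_x},\qquad\frac d{dt}\log|w\,\partial_zf_x|=(\partial_z\log\partial_zf_x)\,\dot z .$$

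Let $w>0$, so that $z$ increases. If the difference quotients of $\psi$ are bounded below, then

$$\log N(t_2)-\log N(t_1)\le C\int_{t_1}^{t_2}N\,dt .$$

By periodicity and subdivision of the time interval, this holds along every trajectory with $w>0$. So $N$ cannot pass from $1$ to $2$ in time less than $(\log2)/(2C)$. If the quotients are bounded above, the same bound applies to passing from $2$ to $1$. In both cases small-time controllability fails.

Now suppose that no such density exists. By Proposition 4.2, it suffices to prove escape from every state with $w\neq0$. Write $[y,w]$ for the state with $x=\dot x=0$. Any smooth function $x(t)$ is produced by a continuous control, which can be approximated by piecewise constant ones. So the following moves can be performed with arbitrary precision:

- $[y,w]\mapsto[f^j(y),\,w/(f^j)'(y)]$ for any $j\in\mathbb Z$, in arbitrarily short time, by moving $x$ quickly from $0$ to $j$;
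- $[y,w]\mapsto[y+tw,\,w]$ in time $t$, by holding $x=0$.

Likewise, from any state with $w\ne0$ we can approach some $[y,w']$, with $w'$ of the same sign, in arbitrarily short time. Approximate moves can be composed, by continuous dependence on initial data. It therefore suffices to make $|w|$ arbitrarily large in arbitrarily short time using these two moves.

If the points $y$ with $\inf_{j\in\mathbb Z}(f^j)'(y)=0$ are dense, we reach one of them by the second move and then apply the first. Otherwise, Baire's theorem gives an open interval $I$ and $c>0$ such that

$$(f^j)'\ge c\quad\text{on }I\text{ for all }j\in\mathbb Z.\tag{4.3}$$

We claim that $f$ then has no periodic point. If $f^p$ is the identity, then $\sum_{j=0}^{p-1}(f^j)'$ is an analytic invariant density, which is excluded. If $f^p$ has a fixed point and is not the identity, it has finitely many fixed points. Its iterates then shrink some subinterval of $I$ to a point, contradicting (4.3).

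By Denjoy's theorem [11], every orbit of $f$ is dense. So finitely many iterates of $I$ cover the circle, and (4.3) holds everywhere with a smaller constant. Applying this also to $f^{-j}$ shows that $\log(f^j)'$ is uniformly bounded. The Gottschalk–Hedlund theorem [11] states that a continuous function with bounded Birkhoff sums over a minimal homeomorphism of a compact metric space is a continuous coboundary. Applied to $\log f'$, it gives an invariant density $\rho=e^\psi$. By assumption, the difference quotients of $\psi$ are unbounded both above and below.

The first move preserves $N=w/\rho(y)$. Since orbits are dense, it lets us approach any $y$ with the same $N$ in arbitrarily short time. Given $M>0$, choose $y_1,y_2$ such that $y_2-y_1$ has the sign of $w$ and

$$d:=\psi(y_1)-\psi(y_2)\ge M|y_2-y_1|>0 .$$

Going from $y_1$ to $y_2$ by the second move multiplies $N$ by $e^d$. It takes time at most $d/(M|N|\min\rho)$. Return to $y_1$ and repeat. Starting from $N_0$, we make $|N|$ as large as we wish, and the total time spent on second moves is at most

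$$\frac{d}{(1-e^{-d})\,M|N_0|\min\rho}\le\frac{1+\max\psi-\min\psi}{M|N_0|\min\rho}.$$

Since $M$ is arbitrary, the system escapes. ∎

By the Herman–Yoccoz theorem [17], an analytic circle diffeomorphism with Diophantine rotation number is analytically conjugate to a rotation, and so has an analytic invariant density. In the other direction, integrating an invariant density gives a $C^1$ conjugacy to a rotation. We obtain the following.

**Corollary 4.9.** *If the rotation number of $f$ is Diophantine, (4.2) is not small-time controllable on either half-space. It is small-time controllable on both whenever $f$ is not $C^1$-conjugate to a rotation. This includes every $f$ with rational rotation number that has no iterate equal to the identity.*

For $a=1+\sin2\pi y$, the only closed integral curve of $Y$ has $a_y=0$, so every group $H_q$ is trivial. The system is nevertheless small-time controllable on both half-spaces, by Corollary 4.9. Hence configuration accessibility cannot be omitted from Theorem 4.5.

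## V. Examples

### A. Rigid body with one torque

Let $Q=SO(3)$, with principal moments of inertia $I_1<I_2<I_3$. The body angular momentum $M=I\omega$ satisfies

$$\dot M=M\times\omega+u\,\ell,$$

where $\ell$ is a fixed torque axis. Put $A=I_2^{-1}-I_3^{-1}$, $B=I_1^{-1}-I_2^{-1}$ and $w=\sqrt B\,M_1-\sqrt A\,M_3$.

Suppose that $\ell$ lies in the plane $\Pi=\{w=0\}$ and is not along the second axis. This is one of the exceptional positions for which the body is not controllable [10]. Euler's equations give

$$\dot w=\sqrt{AB}\,M_2\,w .$$

So $\Pi$ is invariant. The vector $\ell\times I^{-1}\ell$ is nonzero and orthogonal to $\ell$, so $\mathcal D$ is the left-invariant plane field defined by $\Pi$. It is bracket generating, because $\mathfrak{so}(3)$ has no two-dimensional subalgebra.

The form $\beta=\sqrt{AB}\,I_2\,\omega_2$ is not closed. A full turn about the second axis is a loop tangent to $\mathcal D$ on which $\int\beta\ne0$. By Corollary 4.7, the single torque joins any two states, attitude included, in arbitrarily short time, provided that their values of $w$ are nonzero and have the same sign.

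The behavior at rest is quite different. If $\ell_2=0$, then $\dot M_2=(A+B)M_1M_3\ge0$ on $\Pi$, with strict inequality off the second axis. A body set in motion from rest can never be stopped. Thus Case 2 of Proposition 4.4 does occur.

### B. A controllable system with a speed limit

On $SO(3)$, take the kinetic energy $\frac12(\omega_1^2+\omega_2^2+g\,\omega_3^2)$, where $g$ is a positive analytic function of the attitude. Let $X_1,X_2,X_3$ be the standard left-invariant frame. Take $X_1,X_2$ as inputs, and assume that $X_3g\not\equiv0$. The momentum $w=g\omega_3$ satisfies

$$\dot w=\frac{X_3g}{2g^2}\,w^2 .$$

Hence $\mathcal D=\ker\omega_3$ and $\beta=(X_3g/2g)\,\omega_3$. This form is not closed, since $\omega_3$ is a contact form. So the system is controllable on each half-space.

However, $\beta$ vanishes on $\mathcal D$, and $H$ is trivial. Passing from $w_0$ to $w_1$ takes time at least

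$$\frac{|w_0^{-1}-w_1^{-1}|}{\max|X_3g/2g^2|},$$

whatever the size of the torques.

### C. Coupled rigid bodies

The hypotheses of Theorem 4.5 can be met in every corank. Take $m$ copies of the body of Section V-A. Let $e_i$ be a unit left-invariant field normal to $\mathcal D$ in the $i$-th factor, and let $w_i$ be the momentum along $e_i$. Couple the bodies by replacing the term $\frac12\sum w_i^2$ of the Hamiltonian with $\frac12h\sum w_i^2$. Here $h>0$ is analytic on $SO(3)^m$, and $e_ih\not\equiv0$ for each $i$.

The motion in $\mathcal D$ is unchanged. Since the fields $e_i$ commute,

$$\dot w_i=\beta_i(\gamma')\,w_i-\tfrac12(e_ih)\sum_jw_j^2.\tag{5.1}$$

Thus $H$ is still unbounded.

For a left-invariant field $X$ in the $i$-th plane, $[X^V,Z]$ projects to the field $X+\beta_i(X)w_i\partial_{w_i}$ on $E$. These fields generate all the left-invariant fields and all the $w_i\partial_{w_i}$. Hence the system is accessible wherever every $w_i$ is nonzero. Any orbit outside $\mathcal D$ passes over a point where every $e_ih$ is nonzero, and from there (5.1) makes every $w_i$ nonzero.

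Theorem 4.5 therefore applies. For $m\ge2$, any two states outside $\mathcal D$ can be joined in arbitrarily short time.

## VI. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

We considered analytic systems on compact Riemannian manifolds with unbounded controls. If such a system is configuration accessible at rest and accessible outside its proper symmetric closure $\mathcal D$, there is exactly one obstruction to small-time controllability on the components of $TQ\setminus\mathcal D$. It is a fiber metric on $TQ/\mathcal D$ that is parallel for the symmetric product (Proposition 3.2 and Theorem 4.5). For the torus systems (4.2), which are not configuration accessible at rest, the regularity of the invariant object also matters (Theorem 4.8).

### B. Future works

Three questions remain open.

1. When $H$ is bounded, Theorem 4.5 does not decide STLC from an individual state.
2. We have no criterion for systems that are accessible only on an open dense set. Unbounded holonomy is not enough there, as the product of the systems in Sections V-A and V-B shows.
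3. It would be interesting to extend Theorem 4.8 to all systems that are not configuration accessible at rest.
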